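# The Coherence That Survives Certainty: Exact Distillation Rates under Error-Free State Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Wave-particle duality limits the coherence that remains once a quantum state has been identified. We ask how many usable coherent bits remain when the identification is never allowed to be wrong. For every ensemble of mutually orthogonal pure states, we determine the asymptotic rate at which maximally incoherent operations can distill coherence while identifying the states with zero error. The rate vanishes if each state overlaps an incoherent basis vector lying in the span of the ensemble. Otherwise it is a single-letter minimization over states in the span and over sandwiched Rényi orders above one. Two-state examples show that no interval of orders can be omitted, and that the rate can stay bounded while the distillable coherence of the average state diverges. When the span contains no incoherent basis vector, we also find the exact trade-off between the distillation rate and the error exponent of identification, with both guaranteed for every input string. This trade-off is the optimal uncertainty relation between the coherences in two bases.

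## I. Introduction

Bohr's complementarity principle [1] takes a quantitative form in interferometry, where path information limits fringe visibility [2]. Replacing visibility by a measure of coherence extends this relation to many paths and connects it to state discrimination [3, 4].

Liu, Zhu, Yin and Wang [5] found a version that needs no interferometer. One of $k$ equiprobable orthogonal states in dimension $d$ is identified perfectly by a maximally incoherent operation (MIO). They proved that the remaining coherence, measured through its robustness, is at most $\log d-\log k$, with equality for Fourier states. An earlier bound of this kind for entanglement appears in Ref. [6].

These bounds do not say how much coherence a given ensemble delivers in usable form. If no identification is required, the answer is known: a state yields coherent bits (co-bits) at a rate equal to its relative entropy of coherence [7, 8]. Lin, Li and Fang [9] recently obtained reliability functions for this task, and the rate at which the output can be made exact. None of these results requires the protocol to report which state it received. This leads to our question: *how many co-bits can be distilled from a string of orthogonal states if the string must also be read without any possibility of error?*

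In this work we answer the question for all orthogonal pure-state ensembles (Theorem 1). One might expect the reading to be free, since the states are perfectly distinguishable. In fact certainty can cost an unbounded number of co-bits per bit read. The answer involves the sandwiched Rényi coherences [10] of all orders above one. Such quantities usually describe strong converse exponents [11, 12], but here they determine a first-order rate.

We then allow an exponentially small reading error. For spans containing no incoherent basis vector, we find the worst-case rate at every positive error exponent (Theorem 2). This gives an operational meaning to uncertainty relations for coherence in two bases [13, 14].

The main step in Theorem 1 uses Gelfand's spectral radius formula to show that tensor-power inputs are the only obstruction to a protocol. The underlying principle, that submultiplicative norms on polynomials behave asymptotically like supremum norms, is known in complex geometry [15]. We combine it with three borrowed tools: complex interpolation for Rényi divergences [16], polynomial approximation of a product projector [17, 18], and the coherent seed of Ref. [9].

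## II. Distillation alongside state discrimination

Logarithms are to base two. The Shannon, binary and von Neumann entropies are $H$, $h$ and $S$. The incoherent basis is $\{|x\rangle\}$, and $\Delta$ is dephasing in this basis. A channel is an MIO if it maps diagonal states to diagonal states. We write $\Psi_m$ for the uniform superposition of $m$ basis vectors, and $\psi=|\psi\rangle\langle\psi|$.

Let $\Omega=\{(p_j,|\psi_j\rangle)\}_{j=0}^{k-1}$ consist of orthonormal vectors in $\mathbb C^d$, with all $p_j>0$. Its average state is $\hat\omega$, and its distinguishability is $\mathbf S(\Omega)=S(\hat\omega)=H(p)$. Let $K$ be the span of the vectors and $\mathcal D(K)$ the set of states supported on $K$. For $\rho\in\mathcal D(K)$ put
$$q_\rho(j)=\langle\psi_j|\rho|\psi_j\rangle .$$

A protocol on $n$ copies is an MIO whose output consists of a label register and an $m$-dimensional system. Reading the label gives maps $\mathcal N_{\mathbf j}$, indexed by strings $\mathbf j=j_1\cdots j_n$. With $\psi_{\mathbf j}=\bigotimes_i\psi_{j_i}$ and $p_{\mathbf j}=\prod_i p_{j_i}$, the reading error and the fidelities are
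$$\varepsilon=\max_{\mathbf j}\,[1-\operatorname{Tr}\mathcal N_{\mathbf j}(\psi_{\mathbf j})],\qquad f_{\mathbf j}=\operatorname{Tr}[\Psi_m\mathcal N_{\mathbf j}(\psi_{\mathbf j})].$$
The rate of a sequence of protocols is $\liminf_n \frac1n\log m$.

**Definition 1.** The *error-free rate* $R_0(\Omega)$ is the supremum of rates with $\varepsilon=0$ and $\sum_{\mathbf j}p_{\mathbf j}f_{\mathbf j}\to1$. For $E>0$, the *worst-case rate* $R(\Omega,E)$ is the supremum of rates with $\varepsilon\le2^{-nE}$ for all large $n$ and $\min_{\mathbf j}f_{\mathbf j}\to1$.

The condition $\varepsilon=0$ is the perfect-discrimination constraint of Ref. [5]. The worst-case rate does not depend on the prior.

For $1<\alpha\le\infty$ we always write $s=1-1/\alpha\in(0,1]$. The sandwiched Rényi coherence [10, 19] is
$$C_\alpha(\rho)=\min_{\sigma}\frac1s\log\big\|\sigma^{-s/2}\rho\,\sigma^{-s/2}\big\|_\alpha ,$$
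where $\sigma$ ranges over diagonal states whose support contains that of $\rho$. As $\alpha\downarrow1$, it decreases to the relative entropy of coherence $C_1(\rho)=S(\Delta\rho)-S(\rho)$.

## III. Coherence under error-free discrimination

Call $\psi_j$ *pinned* if $\langle x|\psi_j\rangle\ne0$ for some basis vector $|x\rangle\in K$. For $k=d$ all states are pinned. For a generic ensemble with $k<d$, none is.

**Theorem 1 (Error-free rate).** *If every state of $\Omega$ is pinned, then $R_0(\Omega)=0$. Otherwise $R_0(\Omega)=G(\Omega)$, where*
$$G(\Omega)=\inf_{1<\alpha\le\infty}\ \inf_{\rho\in\mathcal D(K)}\Big[C_\alpha(\rho)+\frac{\alpha}{\alpha-1}D(p\|q_\rho)\Big]\tag{1}$$
*and $D$ is the classical relative entropy. In both cases, the average fidelity of error-free protocols decays exponentially at every rate above $R_0(\Omega)$.*

The states $\rho$ in Eq. (1) need never be emitted by the source. They matter because an error-free reader must also work on superpositions: whenever it announces $\mathbf j$ on an input from $K^{\otimes n}$, it leaves the same output as it would on $\psi_{\mathbf j}$. On input $\rho^{\otimes n}$, it announces a $p$-typical string with probability about $2^{-nD(p\|q_\rho)}$, and then produces its full yield of co-bits. The Rényi coherences of $\rho$ limit how often that can happen. Theorem 1 says that, apart from pinning, there is no other limitation. The proof is in Appendices A–C.

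**Corollary 1.** *For every prior,*
$$R_0(\Omega)+\mathbf S(\Omega)\le S(\Delta\hat\omega)\le\log d .\tag{2}$$
*If some state is not pinned, then:*

1. *The first inequality is strict whenever $\langle\psi_i|\log\Delta\hat\omega|\psi_j\rangle\neq0$ for some $i\ne j$, with the logarithm taken on the support.*
2. *$R_0(\Omega)+\mathbf S(\Omega)=\log d$ if and only if $\Delta\hat\omega=I/d$.*

Equation (2) alone is the usual bound on distillation from $\hat\omega$. If some state is not pinned, that bound is attained once a vanishing average reading error is tolerated (see the remark in Appendix D). The gap in statement 1 is therefore due to certainty itself.

## IV. Coherence-reliability duality

The ensemble supplies a second basis in which to measure coherence. For $\rho\in\mathcal D(K)$ let
$$C^\psi(\rho)=H(q_\rho)-S(\rho).$$

**Theorem 2 (Coherence-reliability duality).** *Suppose that $K$ contains no incoherent basis vector. For every $E>0$,*
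$$R(\Omega,E)=\min\{C_1(\rho):\rho\in\mathcal D(K),\ C^\psi(\rho)\le E\}.\tag{3}$$

Thus the only obstruction to reading reliably while distilling quickly is a state with little coherence in both bases. Every uncertainty relation between $C_1$ and $C^\psi$ yields a protocol. The proof is in Appendix D.

## V. Extreme cases of the duality

Let $|a\rangle$ and $|b\rangle$ be uniform superpositions on disjoint sets of $2$ and $2N$ levels, and take the equiprobable states $(|a\rangle\pm|b\rangle)/\sqrt2$. Dephasing between $a$ and $b$ increases neither $C_1$ nor $C^\psi$. In Eq. (3) it therefore suffices to take $\rho=(1-\theta)a+\theta b$, for which $C_1=1+\theta\log N$ and $C^\psi=1-h(\theta)$. Hence
$$R(\Omega,E)=1+h^{-1}(1-E)\log N\qquad(0<E\le1),$$
with $h^{-1}$ valued in $[0,\frac12]$. Theorem 1 gives $R_0(\Omega)=1$, attained at $\rho=a$. Reading one bit ever more reliably lowers the yield from $1+\frac12\log N$ co-bits to one. If $|a\rangle$ is replaced by a single basis vector, both states are pinned and $R_0=0$.

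In this example the optimal order is $\alpha\downarrow1$. The next one needs the other orders. Let $|a\rangle=|0\rangle$ and $|b\rangle=N^{-1/2}\sum_{x=1}^N|x\rangle$. Let $|\phi\rangle=\sum_y\sqrt{v_y}|y\rangle$ have at least two terms, with all $v_y>0$. For $0<w<\frac12$, let $\Omega_N$ consist of the equiprobable states
$$(\sqrt w\,|a\rangle+\sqrt{1-w}\,|b\rangle)\otimes|\phi\rangle,\qquad(\sqrt{1-w}\,|a\rangle-\sqrt w\,|b\rangle)\otimes|\phi\rangle .$$
Put
$$\Lambda(s)=(1+s)\log\sum_y v_y^{1/(1+s)},\qquad\delta=-\tfrac12\log[4w(1-w)].$$

**Proposition 1.** *The average state of $\Omega_N$ has $C_1(\hat\omega)=\frac12\log N+H(v)$, whereas*
$$\lim_{N\to\infty}R_0(\Omega_N)=\min_{0<s\le1}\frac{\Lambda(s)+\delta}{s}.\tag{4}$$
*For every nonempty open interval in $(1,\infty)$, there are $v,w,N$ for which removing that interval of orders strictly increases the infimum in Eq. (1). There are also ensembles with $R_0(\Omega\otimes\Omega')>R_0(\Omega)+R_0(\Omega')$.*

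Corollary 1 and Proposition 1 are proved in Appendix E.

## VI. Conclusion

We have determined the distillable coherence that survives error-free discrimination of any orthogonal pure-state ensemble. It depends on the superpositions of the states as well as on their average, and it can be far below the distillable coherence of that average. For spans without incoherent basis vectors, we have also found the full worst-case trade-off between rate and reliability.

Our proofs use pure states and the full class of MIO. We leave open mixed orthogonal ensembles, smaller classes of operations, and the finite-exponent trade-off when the fidelity is averaged over the prior.

## Appendix A: Converse bounds

Throughout the appendices, $V=\sum_j|\psi_j\rangle\langle j|$ is the isometry from $\mathbb C^k$ onto $K$. We write $P=VV^\dagger$ and $V_n=V^{\otimes n}$.

Let $0\le A\le I$ have all diagonal entries at most $\lambda$. Data processing and additivity of the sandwiched divergence [16, 19], applied to the test $\{A,I-A\}$, give
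$$\operatorname{Tr}A\rho^{\otimes n}\le\big(\lambda\,2^{nC_\alpha(\rho)}\big)^s.\tag{A1}$$

**Lemma S1.** *For any protocol there is $0\le B\le4I$, with diagonal entries at most $\varepsilon$, such that for every $\rho\in\mathcal D(K)$ and every $\alpha>1$,*
$$\Big(\sum_{\mathbf j}q_{\mathbf j}f_{\mathbf j}\Big)^{1/2}\le\big(2^{nC_\alpha(\rho)}/m\big)^{s/2}+\big(\operatorname{Tr}BX^{\otimes n}\big)^{1/2}.\tag{A2}$$
*Here $X=V^\dagger\rho V$ and $q_{\mathbf j}=\prod_iq_\rho(j_i)$.*

**Proof.** Put $A_{\mathbf j}=\mathcal N_{\mathbf j}^\dagger(\Psi_m)$ and $A=\sum_{\mathbf j}A_{\mathbf j}\le I$. The MIO condition makes every diagonal entry of $A$ equal to $1/m$. Define
$$Z_{\mathbf j}=\sqrt{A_{\mathbf j}}\,V_n-\sqrt{A_{\mathbf j}}\,|\psi_{\mathbf j}\rangle\langle\mathbf j|,\qquad B=\sum_{\mathbf j}Z_{\mathbf j}^\dagger Z_{\mathbf j}.$$
Stacked over $\mathbf j$, each of the two terms in $Z_{\mathbf j}$ is a contraction, so $B\le4I$. Also
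$$B_{\mathbf{ll}}=\sum_{\mathbf j\ne\mathbf l}\operatorname{Tr}A_{\mathbf j}\psi_{\mathbf l}\le\varepsilon .$$
Multiply the stacked identity on the right by $\sqrt{X}^{\otimes n}$. The triangle inequality for the Hilbert–Schmidt norm and Eq. (A1) give Eq. (A2). ∎

**Converse of Theorem 1.** If $\varepsilon=0$, then $B=0$. Write $D=D(p\|q_\rho)$ and assume it is finite. For $\eta>0$,
$$\sum_{\mathbf j}p_{\mathbf j}f_{\mathbf j}\le\Pr_{p}\big[p_{\mathbf j}>2^{n(D+\eta)}q_{\mathbf j}\big]+2^{n(D+\eta)}\big(2^{nC_\alpha(\rho)}/m\big)^s .$$
The first term decays exponentially by Hoeffding's inequality. At a rate above $G(\Omega)$, so does the second, for suitable $\alpha,\rho,\eta$.

Now suppose all states are pinned. For each $\mathbf j$ there is a basis vector $|\mathbf x\rangle\in K^{\otimes n}$ that overlaps $\psi_{\mathbf j}$. Since $\varepsilon=0$, every Kraus operator of $\mathcal N_{\mathbf j}$ annihilates $|\psi_{\mathbf l}\rangle$ for $\mathbf l\ne\mathbf j$. Therefore
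$$\mathcal N_{\mathbf j}(|\mathbf x\rangle\langle\mathbf x|)=|\langle\mathbf x|\psi_{\mathbf j}\rangle|^2\,\mathcal N_{\mathbf j}(\psi_{\mathbf j}).$$
The left side is diagonal, so $f_{\mathbf j}=1/m$. ∎

**Converse of Theorem 2.** Suppose $C^\psi(\rho)<E$ and the rate exceeds $C_1(\rho)$. For $\alpha$ close to one, the first term on the right of Eq. (A2) tends to zero. So does the second, by Eq. (A1) applied to $B/4$ and $X$, since $C_1(X)=C^\psi(\rho)$. Thus $\min_{\mathbf j}f_{\mathbf j}\to0$.

If $C^\psi(\rho)=E$, mix $\rho$ with a small amount of $\psi_0$, and use convexity of $C^\psi$ and continuity of $C_1$. ∎

## Appendix B: From matrices to protocols

Let $\|L\|$ be the operator norm, and let
$$\|L\|_{\rm row}=\max_{\mathbf x}\|\langle\mathbf x|L\|$$
be the largest Euclidean norm of a row. Both norms are multiplicative under tensor products.

**Lemma S2.** *Let $L:(\mathbb C^k)^{\otimes n}\to(\mathbb C^d)^{\otimes n}$ satisfy*
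$$\|L\|\le1,\qquad\|L\|_{\rm row}^2\le1/m,\qquad V_n^\dagger L=c\Pi+Z,$$
*where $m\ge2$, $0<c<1$, and $\Pi$ is a diagonal projector. Put $\zeta=\|Z\|_{\rm row}$. There is an MIO which, given one additional state $|+\rangle$, has*
$$\varepsilon\le\frac{5\zeta^2}{1-c^2},\qquad\sqrt{f_{\mathbf j}}\ge c-\zeta\quad\text{whenever }\Pi|\mathbf j\rangle=|\mathbf j\rangle .$$

**Proof.** Put $A_{\mathbf j}=L|\mathbf j\rangle\langle\mathbf j|L^\dagger$ and $A=LL^\dagger$. On input $\psi_{\mathbf l}$, the effects $A_{\mathbf j}$ with $\mathbf j\ne\mathbf l$ have total probability at most $\zeta^2$. If $\Pi|\mathbf l\rangle=|\mathbf l\rangle$, then $(\operatorname{Tr}A_{\mathbf l}\psi_{\mathbf l})^{1/2}\ge c-\zeta$.

We first complete these effects to a measurement. Let
$$\Gamma=\sqrt{I-A}\,V_n,\qquad T=\sqrt{I-c^2\Pi},\qquad Y=T-cT^{-1}\Pi Z^\dagger .$$
Expanding gives $Y^\dagger Y=\Gamma^\dagger\Gamma+ZT^{-2}Z^\dagger$. Hence there is an isometry $J$ with
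$$JY|\mathbf l\rangle=\Gamma|\mathbf l\rangle\oplus T^{-1}Z^\dagger|\mathbf l\rangle\quad\text{for all }\mathbf l .$$
It follows that $\Gamma|\mathbf l\rangle\oplus0$ lies within $2\zeta/\sqrt{1-c^2}$ of a multiple of $J|\mathbf l\rangle$.

Choose a measurement whose $\mathbf j$th effect dominates $J|\mathbf j\rangle\langle\mathbf j|J^\dagger$, and let $\{F_{\mathbf j}\}$ be its compression to the first summand. The operators $A'_{\mathbf j}=\sqrt{I-A}\,F_{\mathbf j}\sqrt{I-A}$ sum to $I-A$. On each $\psi_{\mathbf l}$, they give a wrong label with probability at most $4\zeta^2/(1-c^2)$.

Now use the following measure-and-prepare channel on the input and the additional qubit.

| Effect | Label | Output |
|---|---|---|
| $A_{\mathbf j}\otimes\lvert+\rangle\langle+\rvert$ | $\mathbf j$ | $\Psi_m$ |
| $(m-1)\Delta(A_{\mathbf j})\otimes\lvert-\rangle\langle-\rvert$ | $\mathbf j$ | $(I-\Psi_m)/(m-1)$ |
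| $A'_{\mathbf j}\otimes\lvert+\rangle\langle+\rvert$ | $\mathbf j$ | $I/m$ |
| $[I-(m-1)\Delta(A)]\otimes\lvert-\rangle\langle-\rvert$ | fixed | $I/m$ |

The effects sum to the identity, and the last is positive by the row bound. On an incoherent input, the first two rows occur with probabilities in the ratio $1:(m-1)$, so their outputs add to a multiple of $I$. The channel is therefore an MIO. When the qubit is $|+\rangle$, only the first and third rows occur, and the claimed bounds follow. ∎

As in Ref. [9], the additional qubit will come from a few input copies. Here those copies must also be read without error.

**Lemma S3.** *If some state is not pinned, there is an error-free protocol on a fixed number $n_0$ of copies that outputs $|+\rangle$ on every string without pinned letters.*

**Proof.** Let $\mathcal H'$ be spanned by the basis vectors not in $K$, and let $P'$ project onto $K\cap\mathcal H'$. Then $P$ acts as $P'$ on $\mathcal H'$, and every unpinned state lies in $K\cap\mathcal H'$. All diagonal entries of $P'$ are below one. Choose $n_0$ so that those of $P'^{\otimes n_0}$ are at most $1/4$.

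Let $Q$ project onto the orthogonal complement of the range of $P'^{\otimes n_0}$ within $\mathcal H'^{\otimes n_0}$. Its range is orthogonal to $K^{\otimes n_0}$. The matrix $M_{\mathbf{xy}}=|Q_{\mathbf{xy}}|^2$, indexed by the basis of $\mathcal H'^{\otimes n_0}$, satisfies
$$M_{\mathbf{xx}}-\sum_{\mathbf y\ne\mathbf x}M_{\mathbf{xy}}=Q_{\mathbf{xx}}(2Q_{\mathbf{xx}}-1)\ge\tfrac38 .$$
By diagonal dominance, $M$ is invertible and the absolute row sums of $M^{-1}$ are at most $8/3$.

Identify real vectors with diagonal matrices, so that $\Delta(QyQ)=My$. For each string $\mathbf j$ without pinned letters, split $M^{-1}\Delta\psi_{\mathbf j}=y_{\mathbf j}^+-y_{\mathbf j}^-$ into positive and negative parts. The operators
$$\psi_{\mathbf j}+Qy_{\mathbf j}^-Q\qquad\text{and}\qquad Qy_{\mathbf j}^+Q$$
have the same diagonal. Use them as effects with label $\mathbf j$ and outputs $|+\rangle$ and $|-\rangle$, respectively. For every other string $\mathbf l$, use the effect $\psi_{\mathbf l}$, label $\mathbf l$ and output $|0\rangle$.

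Summing over strings without pinned letters, $\sum\Delta\psi_{\mathbf j}\le I/4$, so $\sum(y^+_{\mathbf j}+y^-_{\mathbf j})\le\frac23I$. All the effects therefore sum to at most $P^{\otimes n_0}+Q\le I$. Give the remaining effect a fixed label and output $|0\rangle$. The channel is error-free, and equality of the paired diagonals makes it an MIO. ∎

To use this lemma for $R_0$, apply it to $\lfloor\sqrt n\rfloor$ blocks of $n_0$ copies. With probability tending to one, some block has no pinned letter, and its label shows this. Its output then supplies Lemma S2. If there is no such block, measure the remaining copies in a basis containing the $\psi_{\mathbf j}$ and output $I/m$. Tensor products, composition and control by an incoherent label all preserve MIO. Thus the additional qubit costs neither rate nor reading error. If no state is pinned, a single block suffices for every input string.

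## Appendix C: Achievability of the error-free rate

Write $G=G(\Omega)$, $b=2^{G/2}\ge1$, and $\langle W,L\rangle=\operatorname{Tr}W^\dagger L$.

**Lemma S4.** *Let $U$ be a $k\times k$ matrix and $W=VU$. Suppose that for all $n$ and $L$,*
$$|\langle W^{\otimes n},L\rangle|\le\max\{\|L\|,\ b^n\|L\|_{\rm row}\}.\tag{C1}$$
*Then $\prod_j|U_{jj}|^{p_j}\le2^{-H(p)}$.*

**Proof.** We may assume $W\ne0$.

*Step 1: choosing an order.* Consider the points
$$\tfrac1n\big(\log\|L\|,\ \log(b^n\|L\|_{\rm row})\big)\in\mathbb R^2,$$
over all $n\ge1$ and all $L$ with $|\langle W^{\otimes n},L\rangle|=1$. Taking tensor products shows that their closure is convex. By Eq. (C1), it misses the open negative quadrant. A separating line gives $s\in[0,1]$ such that, for all $n$ and $L$,
$$|\langle W^{\otimes n},L\rangle|\le b^{ns}\|L\|^{1-s}\|L\|_{\rm row}^s .\tag{C2}$$
If $s=0$, then $\sum_j|U_{jj}|\le\|W\|_1\le1$, and Gibbs' inequality proves the lemma. Assume $s>0$, and put $\alpha=1/(1-s)$ and $r=2/(2-s)$.

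*Step 2: choosing an incoherent state.* Discard the zero rows of $W$. Minimize $\|\sigma^{-s/2}W\|_r^r$ over positive diagonal $\sigma$ of trace one. This function diverges at the boundary, so it has an interior minimizer. With $Y=\sigma^{-s/2}W$, its derivative in $\sigma_x$ is
$$-\frac{rs}{2\sigma_x}\langle x|(YY^\dagger)^{r/2}|x\rangle .$$
At the minimizer, $\Delta((YY^\dagger)^{r/2})$ is therefore proportional to $\sigma$. We can thus write the singular value decomposition of $Y$ as
$$Y=c\sum_i\lambda_i^{2-s}|e_i\rangle\langle e_i'|,\qquad\sum_i\lambda_i^2=1,\qquad\Delta\Big(\sum_i\lambda_i^2|e_i\rangle\langle e_i|\Big)=\sigma,\tag{C3}$$
with $c>0$ and all $\lambda_i>0$.

*Step 3: bounding $c$.* For complex $z$ define
$$L(z)=\sigma^{-z/2}\sum_i\lambda_i^z|e_i\rangle\langle e_i'| .$$
For real $t$, Eq. (C3) gives
$$\|L(\mathrm it)\|\le1,\qquad\|L(1+\mathrm it)\|_{\rm row}\le1,\qquad\langle W,L(s)\rangle=c .$$
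Expand $L(z)^{\otimes n}=\sum_\mu e^{\mu z}L_\mu$, where $\mu$ takes at most $(n+1)^{dk}$ distinct real values. Then $L_\mu$ is the mean over $t\in\mathbb R$ of $e^{-\mathrm i\mu t}L(\mathrm it)^{\otimes n}$. Likewise, $e^\mu L_\mu$ is the mean of $e^{-\mathrm i\mu t}L(1+\mathrm it)^{\otimes n}$. Hence $\|L_\mu\|\le1$ and $\|L_\mu\|_{\rm row}\le e^{-\mu}$. By Eq. (C2),
$$c^n\le\sum_\mu e^{\mu s}|\langle W^{\otimes n},L_\mu\rangle|\le(n+1)^{dk}\,b^{ns}.$$
Letting $n\to\infty$ gives $c\le b^s$.

*Step 4: choosing a state on $K$.* Factor $W=cW_1W_2$, where
$$W_1=\sigma^{s/2}\sum_i\lambda_i^{1-s}|e_i\rangle\langle e_i|,\qquad W_2=\sum_i\lambda_i|e_i\rangle\langle e_i'| .$$
Put $\beta=\operatorname{Tr}W_1W_1^\dagger$ and $\rho=W_1W_1^\dagger/\beta$. The ranges of $W_1$ and $W$ coincide, so $\rho\in\mathcal D(K)$. Also $\|\sigma^{-s/2}\rho\,\sigma^{-s/2}\|_\alpha=1/\beta$, so $\beta\le2^{-sC_\alpha(\rho)}$.

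The numbers $w_j=\|W_2|j\rangle\|^2$ sum to one. Since $U_{jj}=\langle\psi_j|W|j\rangle$, Cauchy–Schwarz gives $|U_{jj}|^2\le c^2\beta\,q_\rho(j)\,w_j$. Using $\sum_jp_j\log w_j\le-H(p)$, we obtain
$$\sum_jp_j\log|U_{jj}|^2\le sG-sC_\alpha(\rho)-D(p\|q_\rho)-2H(p)\le-2H(p).$$
The last step is the definition of $G$. ∎

Let $\Pi_n$ project onto the strings whose type is within $n^{-1/3}$ of $p$ in each coordinate. These strings have total probability tending to one.

**Lemma S5.** *There are matrices $L_n$ with*
$$V_n^\dagger L_n=\Pi_n,\qquad\|L_n\|\le2^{o(n)},\qquad\|L_n\|_{\rm row}^2\le2^{-nG+o(n)}.$$

**Proof.** On operators on $(\mathbb C^k)^{\otimes n}$, define the quotient norm
$$\|X\|_\star=\min_{L:\,V_n^\dagger L=X}\max\{\|L\|,\ b^n\|L\|_{\rm row}\}.$$
We must show that $\|\Pi_n\|_\star\le2^{o(n)}$.

This norm is submultiplicative under tensor products and invariant under permutations of the copies. In particular, the average $\operatorname{Sym}$ over permutations is contractive. Take the $\ell^1$ direct sum over $n\ge0$ of the spaces of permutation-invariant operators, with product
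$$X\cdot Y=\operatorname{Sym}(X\otimes Y).$$
This is a commutative unital Banach algebra. By Gelfand's theorem [20], its characters $\chi$ are contractive, and every element satisfies
$$\lim_{r\to\infty}\|X^{\cdot r}\|_\star^{1/r}=\max_\chi|\chi(X)|.\tag{C4}$$

In degree one, a character has the form $\chi(X)=\langle U,X\rangle$. Tensor powers span the symmetric tensors, so $\chi(X)=\langle U^{\otimes n},X\rangle$ in degree $n$. For any $L$,
$$|\langle(VU)^{\otimes n},L\rangle|=|\chi(\operatorname{Sym}(V_n^\dagger L))|\le\|V_n^\dagger L\|_\star .$$
Thus $U$ satisfies the hypothesis of Lemma S4.

Let $\xi_j=|j\rangle\langle j|$. Choosing $L=|\psi_j\rangle\langle j|$ shows that $|U_{jj}|\le\|\xi_j\|_\star\le b$. Fix an integer $\ell\ge1$, put $a_j=\lceil\ell p_j\rceil$, and consider the monomial $\xi^a=\prod_j\xi_j^{a_j}$ in the algebra. Lemma S4 gives, for every character,
$$|\chi(\xi^a)|=\prod_j|U_{jj}|^{a_j}\le2^{-\ell H(p)}b^k.\tag{C5}$$

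Let $t_n\to p$ be any sequence of $n$-types. The projector $\Pi_{t_n}$ onto the type class equals $\xi^{nt_n}$ times the size of that class, which is at most $2^{nH(t_n)}$. Put $r_n=\min_j\lfloor nt_n(j)/a_j\rfloor$. Then $\xi^{nt_n}$ is the product of $r_n$ factors $\xi^a$ and $n-r_n\sum_ja_j$ factors of degree one. Moreover $r_n/n\to\mu_\ell=\min_jp_j/a_j$. Equations (C4) and (C5) give
$$\limsup_n\frac1n\log\|\Pi_{t_n}\|_\star\le(1-\ell\mu_\ell)H(p)+\Big(k\mu_\ell+1-\mu_\ell\sum_ja_j\Big)\log b .$$
As $\ell\to\infty$, both $\ell\mu_\ell$ and $\mu_\ell\sum_ja_j$ tend to one, so the right side tends to zero.

Finally, $\Pi_n$ is a sum of polynomially many type projectors. Apply the estimate to the one of largest norm for each $n$. ∎

It remains to reduce the operator norm to $1+o(1)$ while keeping $V_n^\dagger L_n=\Pi_n$ exact. We use the polynomial approximation of Ref. [17], in the form stated in Ref. [18, Fact 2]:

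> There is a constant $c_0>0$ such that, for integers $3\le r\le n$, some real polynomial $g$ of degree at most $r$ has $g(0)=1$ and $|g(i)|\le2^{-c_0r^2/n}$ for $i=1,\dots,n$.

**Achievability in Theorem 1.** Rate zero is trivial, so assume $G>0$. Fix a small $\gamma\in(0,\frac12)$ and take $r=\lfloor\gamma n\rfloor$. Following Ref. [18], set
$$\widetilde P=g\Big(\sum_{i=1}^n(I-P)^{(i)}\Big),$$
where $(I-P)^{(i)}$ acts on copy $i$. Then
$$V_n^\dagger\widetilde P=V_n^\dagger,\qquad\|\widetilde P\|\le1,\qquad\|\widetilde P-P^{\otimes n}\|\le2^{-c_0r^2/n}.$$

Let $L_n'=\widetilde PL_n$. Then $V_n^\dagger L_n'=\Pi_n$. Since $P^{\otimes n}L_n=V_n\Pi_n$ and $\|L_n\|\le2^{o(n)}$, we also have $1\le\|L'_n\|\le1+o(1)$.

The operator $\widetilde P$ is a sum of terms acting on at most $r$ copies. Each of its rows therefore has at most $2^{n[h(\gamma)+\gamma\log d]}$ nonzero entries, and has Euclidean norm at most one. By Cauchy–Schwarz,
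$$\|L'_n\|_{\rm row}^2\le2^{-n[G-h(\gamma)-\gamma\log d]+o(n)}.$$

Apply Lemma S2 to $c_nL_n'$, where $c_n=(1-1/n)/\|L_n'\|\to1$. Here $Z=0$, so the reading error is exactly zero, and $f_{\mathbf j}\ge c_n^2$ for every string in the range of $\Pi_n$. Lemma S3 supplies the additional qubit. Every rate below $G-h(\gamma)-\gamma\log d$ is thus achievable. Let $\gamma\to0$. ∎

## Appendix D: Achievability of the coherence-reliability duality

Let $P_\lambda$ be the isotypic projectors of the permutation action on $n$ copies. They commute with the type projectors $\Pi_t$. We use the standard estimates [21]
$$\operatorname{Tr}P_\lambda\le\operatorname{poly}(n)\,2^{nH(\lambda/n)},\qquad\operatorname{Tr}P_\lambda\rho^{\otimes n}\le\operatorname{poly}(n)\,2^{-nD(\lambda/n\|\operatorname{spec}\rho)},\tag{D1}$$
where the spectrum is in decreasing order and the polynomials depend only on the dimension.

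**Achievability in Theorem 2.** Fix $R>0$ below the right side of Eq. (3). By compactness, there is $\eta>0$ such that every $\rho\in\mathcal D(K)$ satisfies
$$C_1(\rho)\ge R+2\eta\qquad\text{or}\qquad C^\psi(\rho)\ge E+2\eta.\tag{D2}$$
Define projectors on $(\mathbb C^d)^{\otimes n}$ and $(\mathbb C^k)^{\otimes n}$, respectively, by
$$A=\sum_{H(t)-H(\lambda/n)\ge R+\eta}\Pi_tP_\lambda,\qquad B=\sum_{H(t)-H(\lambda/n)\ge E+\eta}\Pi_tP_\lambda .$$
The diagonal of $\Pi_tP_\lambda$ is constant on the type class, so it is at most $\operatorname{Tr}P_\lambda/\operatorname{Tr}\Pi_t$. Therefore
$$\|A\|^2_{\rm row}\le\operatorname{poly}(n)\,2^{-n(R+\eta)},\qquad\|B\|^2_{\rm row}\le\operatorname{poly}(n)\,2^{-n(E+\eta)}.\tag{D3}$$

On a tensor-power state, $t$ concentrates at the diagonal and $\lambda/n$ at the spectrum. By the method of types, Eq. (D1) and Pinsker's inequality, this concentration is exponential and uniform in the state. Entropy is uniformly continuous, so Eq. (D2) gives $\kappa>0$ such that, for all $\rho\in\mathcal D(K)$,
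$$\min\big\{\operatorname{Tr}(I-A)\rho^{\otimes n},\ \operatorname{Tr}(I-B)(V^\dagger\rho V)^{\otimes n}\big\}\le\operatorname{poly}(n)\,2^{-n\kappa}.\tag{D4}$$

We claim that
$$\Xi=(I-B)V_n^\dagger(I-A)V_n$$
has exponentially small norm. We argue as in the postselection technique [22]. Let $P_{\rm sym}$ project onto the symmetric subspace of $(\mathbb C^k\otimes\mathbb C^k)^{\otimes n}$. The normalized projector onto the top eigenspace of $\Xi^\dagger\Xi$ is permutation invariant, so it has a purification in that subspace. Hence $\|\Xi\|=\|(\Xi\otimes I)P_{\rm sym}\|$.

Commute $P_{\rm sym}$ past $V_n^\dagger(I-A)V_n\otimes I$, and substitute
$$P_{\rm sym}=(\operatorname{Tr}P_{\rm sym})\int|u\rangle\langle u|^{\otimes n}\,du .$$
Omitting identities on the purifying systems, this gives
$$\|\Xi\|\le\operatorname{poly}(n)\max_u\big\|(I-B)|u\rangle^{\otimes n}\big\|\,\big\|(I-A)V_n|u\rangle^{\otimes n}\big\| .$$
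Equation (D4) proves the claim.

Put $c=1-1/n$ and $T=c(I-\Xi)^{-1}$, which is a contraction for large $n$. Let $L=AV_nT$. The identity
$$I-\Xi=V_n^\dagger AV_n+BV_n^\dagger(I-A)V_n$$
gives
$$V_n^\dagger L=cI+Z,\qquad Z=-BV_n^\dagger(I-A)V_nT .$$
Thus $\|L\|\le1$, $\|L\|_{\rm row}\le\|A\|_{\rm row}$ and $\|Z\|_{\rm row}\le\|B\|_{\rm row}$.

Lemma S2 and Eq. (D3) now give rate $R$, with $\min_{\mathbf j}f_{\mathbf j}\to1$ and $\varepsilon\le\operatorname{poly}(n)\,2^{-n(E+\eta)}$. No state is pinned, so $n_0$ further copies supply the additional qubit on every string. For large $n$, the error is below $2^{-(n+n_0)E}$. ∎

**Remark.** Suppose some state is not pinned, and only the average reading error is required to vanish. Take $A$ as above with $R+\eta<C_1(\hat\omega)$. Use the channel of Lemma S2 with $L=AV_n$ and any positive $A'_{\mathbf j}$ summing to $I-LL^\dagger$. Then
$$\sum_{\mathbf j}p_{\mathbf j}f_{\mathbf j}\ge\sum_{\mathbf j}p_{\mathbf j}(\operatorname{Tr}A\psi_{\mathbf j})^2\ge(\operatorname{Tr}A\hat\omega^{\otimes n})^2\to1 .$$
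Since $f_{\mathbf j}$ counts only correctly labelled outcomes, the average reading error tends to zero. The usual rate $C_1(\hat\omega)$ is therefore attained in this weaker setting.

## Appendix E: Saturation and examples

**Proof of Corollary 1.** Taking $\rho=\hat\omega$ and $\alpha\downarrow1$ in Eq. (1) gives Eq. (2). The same bound is trivial when $R_0=0$.

For statement 1, choose a Hermitian $Y$ supported on $K$, with zero diagonal in the basis $\{\psi_j\}$ and $\operatorname{Tr}Y\log\Delta\hat\omega>0$. For small $t$, the operator $\rho_t=\hat\omega+tY$ is a state with $q_{\rho_t}=p$. Moreover,
$$\frac{d}{dt}C_1(\rho_t)\Big|_{t=0}=-\operatorname{Tr}Y\log\Delta\hat\omega<0 .$$
Hence $G(\Omega)\le C_1(\rho_t)<C_1(\hat\omega)$ for small $t>0$.

In statement 2, necessity follows from Eq. (2). Conversely, suppose $\Delta\hat\omega=I/d$. Since $V_n\Pi_nV_n^\dagger\le2^{nH(p)+o(n)}\hat\omega^{\otimes n}$, the matrix $L=(1-1/n)V_n\Pi_n$ has $\|L\|^2_{\rm row}\le2^{nH(p)+o(n)}d^{-n}$. Lemmas S2 and S3 give the rate $\log d-H(p)$. ∎

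**Proof of Proposition 1.** The average state is $\frac12(a+b)\otimes\phi$, which gives the stated value of $C_1(\hat\omega)$. Because $\phi$ is coherent, $K$ contains no basis vector, and Eq. (1) applies. Minimizing $\sum_yv_y\sigma_y^{-s}$ over distributions $\sigma$ gives $C_\alpha(\phi)=\Lambda(s)/s$.

We show that for any fixed nonempty set of orders, the infimum in Eq. (1) restricted to that set converges to the infimum of $(\Lambda(s)+\delta)/s$ over the same set. The upper bound follows from $\rho=a\otimes\phi$, for which $q_\rho=(w,1-w)$ and $D(p\|q_\rho)=\delta$.

For the lower bound, write $\rho=\rho'\otimes\phi$ and $\theta=\langle b|\rho'|b\rangle$. Data processing gives $C_\alpha(\rho)\ge\Lambda(s)/s$. Also
$$C_\alpha(\rho)\ge C_1(\rho')=h(\theta)+\theta\log N-S(\rho')\ge\theta\log N .$$
The upper bound does not depend on $N$, so only states with $\theta=O(1/\log N)$ matter. For these, $D(p\|q_\rho)\ge(1-o(1))\delta$ uniformly. The objective is then at least $(1-o(1))(\Lambda(s)+\delta)/s$. This proves the convergence, and in particular Eq. (4).

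If $v$ is not uniform, then $\Lambda$ is strictly convex, with $\Lambda(0)=0$ and $\Lambda'(0)=H(v)$. The derivative of $(\Lambda(s)+\delta)/s$ has the sign of $s\Lambda'(s)-\Lambda(s)-\delta$, and $s\Lambda'(s)-\Lambda(s)$ increases strictly from zero. Given $s_0\in(0,1)$, choose $w$ so that $\delta=s_0\Lambda'(s_0)-\Lambda(s_0)$. Then $s_0$ is the unique minimizer in Eq. (4). Removing a neighborhood of $s_0$ strictly raises the limit, and hence raises the infimum for large $N$.

Finally, let $\Omega$ be $\Omega_N$ with $|+\rangle$ in place of $|\phi\rangle$, and let $\Omega'$ consist of a single state $\phi$ with nonuniform $v$. Equations (1) and (4) give $R_0(\Omega')=H(v)$ and $R_0(\Omega)\to1+\delta$. Applying Eq. (4) with $|+\rangle\otimes|\phi\rangle$ gives
$$R_0(\Omega\otimes\Omega')\to1+\min_{0<s\le1}\frac{\Lambda(s)+\delta}{s}>1+\delta+H(v),$$
because $\Lambda(s)/s>H(v)$ for $s>0$ and the minimum is attained. ∎
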